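\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\codim}{codim}
\allowdisplaybreaks

\begin{document}
\title{Polarization to All Subgroups for Stationary Erasure Distributions on Elementary Abelian Groups of Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Ar{\i}kan's two-by-two transform, an erasure distribution on a group polarizes to uniform distributions on cosets.
The subgroups that occur with positive limiting frequency are its polarization levels; for a stationary source on a locally cyclic group, they form a chain.
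This paper asks how many levels a stationary erasure distribution on $\F_p^d$ can have.
For $d=2$, the maximum is three.
For $d\ge3$, it is at least a fixed positive fraction of the number of subgroups.
Once $d$ exceeds an absolute constant, there is, for every prime $p$, a single erasure distribution having \emph{every subgroup} as a level, arbitrarily close to an ordinary erasure distribution with two levels.
The proof combines a Poisson limit of the polar transform, a character sum estimate, and T\'oth's lower bound for planar $k$-sets.
We also show that, for suitable $d$, the limit can give arbitrarily small mass to every chain, and that for a stationary erasure distribution of finite conditional entropy on a countable group, each level lies in all but finitely many of the others.
\end{abstract}

\section{Introduction}

Ar{\i}kan's polar transform \cite{arikan09,arikan10} turns independent copies of a binary channel or source into synthetic ones, almost all of which are nearly deterministic or nearly uniform.
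The same holds over groups of prime order \cite{sta09}.
Over other finite groups, a synthetic channel may instead reveal just the coset of its input modulo a normal subgroup \cite{pb13,sp13,nt16}.
The limiting frequencies of these subgroups form the \emph{asymptotic distribution}, and its support is the set of \emph{polarization levels}.
The general theorems allow every normal subgroup as a level, but they do not say which levels can occur together.

\subsection{From Two Levels to a Chain of Levels}

The levels have been described in several special cases.
Nasser \cite{nasser18} showed that the ordinary $q$-ary erasure channel has only the two trivial levels, and that the levels of an automorphic-symmetric channel are characteristic subgroups.
Sakai--Iwata--Fujisaki \cite{sif18} computed the asymptotic distribution for erasure channels on finite cyclic groups.
In \cite{sif19}, they defined erasure distributions on arbitrary Polish groups, extended the computation to locally cyclic groups, and obtained infinitely many levels on the Pr\"ufer group.
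Their algorithms ascend a single chain of subgroups.
In particular, on a finite cyclic group $G$ they produce at most $1+\log_2|G|$ levels.

These computations depend on the distributivity of the subgroup lattice, and the non-distributive case is left open in \cite{sif19}.
Its basic example is $\F_p^d$, where erasure distributions correspond to the combinations of linear channels studied by Nasser and Telatar \cite{nasser11,nt16} for multiple-access channels (MACs).
Their analysis of $\F_2^2$ again yields a chain.
Now, a chain in $\F_p^d$ has at most $d+1$ members, whereas the number of subgroups is of order $p^{\lfloor d^2/4\rfloor}$.
We ask where, between these two numbers, the largest possible number of levels lies.
We know of no earlier work on this question.

\subsection{Related Problem: Planar $k$-Sets}

A \emph{$k$-set} of a finite set in the plane is a subset of size $k$ that a line strictly separates from the rest.
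Erd\H{o}s--Lov\'asz--Simmons--Straus \cite{elss73} showed that the number of $k$-sets can be superlinear in the number of points.
T\'oth \cite{toth01} improved their bound: whenever $d\ge2k>0$, some set of $d$ points has
\begin{equation}
d\,e^{\Omega(\sqrt{\ln k})}\quad\text{$k$-sets.}\label{eq:toth}
\end{equation}
This enters our problem as follows.
An erasure distribution has only one parameter per subgroup, so to obtain all subgroups as levels, we can spend on average at most one parameter per level.
We spend $O(d)$ parameters on a planar configuration of $d$ points and obtain one level for each $k$-set that lies above its separating line.

\subsection{Contributions of This Study}

Our main result is Theorem~\ref{th:main} of Section~\ref{sect:number}.
It determines the largest number of levels of a stationary erasure distribution on $\F_p^d$ exactly when $d=2$ or $d$ is large, and up to an absolute constant factor otherwise.
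For large $d$, all subgroups occur at once.
The tool behind it is Theorem~\ref{th:poisson} of Section~\ref{sect:poisson}, which finds a continuous time parameter inside the discrete polar recursion and uses it to certify levels on any finite group.

Two further results compare the general case with that of a chain.
Theorem~\ref{th:chain} of Section~\ref{sect:chain} shows that, in suitable rank, no chain need carry an appreciable part of the asymptotic distribution.
Theorem~\ref{th:infinite} of Section~\ref{sect:infinite} treats stationary erasure distributions of finite conditional entropy on countable groups.
Their levels may contain arbitrarily large finite antichains, but never an infinite one.

\section{Problem Formulation and Basic Lemmas}

\subsection{Erasure Distributions and Polar Transforms}

Let $G$ be a countable discrete group with identity $e$, and $\cL(G)$ the lattice of its finite normal subgroups.
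We write $\le$ for inclusion of subgroups, $\one_N$ for the point mass at $N$, and $\log$ for the binary logarithm.

\begin{definition}[cf.\ {\cite[Definition~2]{sif19}}]
A pair $(X,Y)$ has an \emph{erasure distribution} if $Y$ is a coset of a random $H\in\cL(G)$ and, given $Y$, the variable $X$ is uniform on $Y$.
The law $\eps$ of $H$ is its \emph{erasure law}.
\end{definition}

Throughout, erasure laws are required to satisfy
\[
h(\eps)\coloneqq\mathsf{H}(X\mid Y)=\E[\log|H|]<\infty ,
\]
and a stationary source consists of independent copies of $(X,Y)$.
The \emph{ordinary} erasure law with parameter $z\in[0,1]$ is
\[
\omega_z\coloneqq(1-z)\one_{\{e\}}+z\one_G\qquad(G\text{ finite}).
\]

The polar transform maps $(X_1,X_2)$ to $(U_1,U_2)=(X_1X_2,X_2)$.
By \cite[Theorem~1]{sif19}, the synthetic sources $(U_1,(Y_1,Y_2))$ and $(U_2,(U_1,Y_1,Y_2))$ are equivalent to erasure distributions with the erasure laws
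\[
\eps^-\coloneqq\text{law of }HH',\qquad \eps^+\coloneqq\text{law of }H\cap H',
\]
where $H,H'$ are independent with law $\eps$.
For a word $s$ in the signs $-$ and $+$, we obtain $\eps^s$ by applying the signs from left to right.
For $\omega_z$, this is the recursion of the binary erasure channel (BEC), with $f_-(z)=2z-z^2$ and $f_+(z)=z^2$.
We define $f_s$ by $(\omega_z)^s=\omega_{f_s(z)}$.

\subsection{Asymptotic Distribution and Polarization Levels}

For $N\in\cL(G)$, put
\begin{align*}
D_N(\eps)&\coloneqq\E\big[\log|H|+\log|N|-2\log|H\cap N|\big]\\
&=2\,\mathsf{H}(XN\mid Y)+\log|N|-\mathsf{H}(X\mid Y).
\end{align*}
The expression inside the expectation vanishes if $H=N$ and is at least one otherwise, so $D_N(\eps)\ge1-\eps(N)$.
Moreover, $D_N(\eps)$ is small exactly when both $\mathsf{H}(XN\mid Y)$ and $|\mathsf{H}(X\mid Y)-\log|N||$ are small, which is the criterion for polarization to $N$ in \cite{sif19}.

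Let $S_1,S_2,\dots$ be independent uniform signs, and write $\eps_n\coloneqq\eps^{S_1\cdots S_n}$.
For finite groups, the convergence in the next lemma is contained in \cite{nt16}.
We give the short martingale proof, which follows the method of \cite{arikan09}.

\begin{lemma}\label{lem:conv}
There is a random $H_\infty\in\cL(G)$, determined by the signs, such that $D_{H_\infty}(\eps_n)\to0$ almost surely (a.s.).
Its law $\mu_\eps$ satisfies
\begin{equation}
\mu_\eps(N)\ge1-D_N(\eps)\qquad\text{for all }N\in\cL(G).\label{eq:capture}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
Put $\Delta(\eps)\coloneqq\sum_N\eps(N)D_N(\eps)$.
The identity $|HH'|\,|H\cap H'|=|H|\,|H'|$ gives
\begin{equation}
h(\eps^{\mp})=h(\eps)\pm\Delta(\eps)/2.\label{eq:increment}
\end{equation}
Thus $h(\eps_n)$ is a nonnegative martingale, and $\Delta(\eps_n)\to0$ a.s.
Apply the same identity to $H\cap N$ and $H'\cap N$, whose product lies in $HH'\cap N$.
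This gives $D_N(\eps^-)+D_N(\eps^+)\le2D_N(\eps)$, so $D_N(\eps_n)$ is a nonnegative supermartingale.

Fix $\delta>0$, and stop at the first $n$ with $\Delta(\eps_n)\le\delta$.
At that time, some $N$ has $D_N(\eps_n)\le\delta$.
By the maximal inequality, with conditional probability at least $1-2\delta$ we have $D_N(\eps_m)\le1/2$ for all $m\ge n$.
On this event, $\eps_m(N)\ge1/2$, and hence $D_N(\eps_m)\le2\Delta(\eps_m)\to0$.
Since $\delta$ is arbitrary, the convergence follows.
Finally, $\liminf_nD_N(\eps_n)\ge1$ on $\{H_\infty\ne N\}$, and Fatou's lemma gives \eqref{eq:capture}.
\end{IEEEproof}

\begin{definition}
The law $\mu_\eps$ is the \emph{asymptotic distribution} of $\eps$.
A subgroup $N$ is a \emph{level} of $\eps$ if $\mu_\eps(N)>0$.
\end{definition}

\begin{remark}\label{rem:stationary}
Suppose that $G$ is locally cyclic and $C\le G$ has prime-power order.
Then $C\le HH'$ if and only if $C\le H$ or $C\le H'$.
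Hence the probabilities $\PP\{C\le H\}$ all follow the BEC recursion and keep their order, which is why the levels form a chain.

Stationarity is needed here.
Let $A$ and $B$ be the subgroups of orders two and three in $G=\mathbb{Z}/6\mathbb{Z}$, and let the erased subgroups repeat the pattern $G,A,B,0$.
Two stages of the transform in \cite[Fig.~1]{sif19} turn each period into $G,B,A,0$, and later stages combine equal subgroups.
All four subgroups therefore have frequency $1/4$.
The stationary source with the same Ces\`aro mean has only the levels $0$ and $G$.
Thus the non-stationary form of \cite[Theorem~2]{sif19}, which depends only on that mean, needs an additional hypothesis.
Our proofs do not use that theorem.
\end{remark}

\subsection{Certificates for Levels}

\begin{definition}
Let $a$ be a real function on a finite set.
A subset $S$ is \emph{leading} for $a$ if $a(x)>a(y)$ whenever $x\in S$ and $y\notin S$.
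\end{definition}

The empty set and the whole set are always leading.
A leading set stays leading if we perturb $a$ slightly, add a constant to it, or multiply it by a positive constant.
Part (iii) below is an AND--OR amplification of the kind used for monotone formulas \cite{valiant84}.

\begin{lemma}\label{lem:cert}
Let $G$ be finite, and put $a(g)\coloneqq\PP\{g\in H\}$.
\begin{itemize}
\item[(i)] Every level of $\eps^s$ is a level of $\eps$.
\item[(ii)] The laws having a given level form an open set.
\item[(iii)] For $0\le\theta<1$, the set $\{g:a(g)>\theta\}$ generates a level.
In particular, if $\eps(\{e\})>0$ and $\eps(G)>0$, then every leading set of $a$ on $G\setminus\{e\}$ generates a level.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cert}]
Part (i) follows from $\mu_\eps=2^{-n}\sum_{|s|=n}\mu_{\eps^s}$.
By (i) and Lemma~\ref{lem:conv}, a subgroup $N$ is a level if and only if $D_N(\eps^s)<1$ for some $s$.
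This proves (ii).

For (iii), let $S=\{g:a(g)>\theta\}$, and choose $\gamma$ with $\theta<\gamma<\min_Sa$.
Apply $i$ plus signs, put $M=2^i$, and then apply $j$ minus signs, where $\gamma^{-M}\le2^j<2\gamma^{-M}$.
The resulting subgroup is a product of $2^j$ independent factors, each containing $g$ with probability $a(g)^M$.
Some factor contains an element outside $S$ with probability at most $2|G|(\theta/\gamma)^M$.
A given $g\in S$ lies in no factor with probability at most $\exp(-(a(g)/\gamma)^M)$.
Both bounds vanish as $i\to\infty$, so the product equals $\langle S\rangle$ with probability tending to one.
Hence $\langle S\rangle$ is a level.
The last assertion holds because its hypothesis gives $0<a(g)<1$ for $g\ne e$.
\end{IEEEproof}

\section{Polar Transforms near Ordinary Erasure Distributions}

\subsection{Reduction of Polar Transforms to a Poisson Process}\label{sect:poisson}

Let $G$ be finite and nontrivial, and put $\cL^\circ\coloneqq\cL(G)\setminus\{\{e\},G\}$.
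A \emph{rate function} is a map $\xi:\cL^\circ\to(0,\infty)$, and $|\xi|$ denotes the sum of its values.
Let the subgroups $H\in\cL^\circ$ arrive according to independent Poisson processes with rates $\xi(H)$.
Denote by $Z_t$ the product of those that have arrived by time $t$.

\begin{definition}
A rate function $\xi$ \emph{exposes} a subgroup $N$ if, for some $t>0$, a leading set of $g\mapsto\PP\{g\in Z_t\}$ on $G\setminus\{e\}$ generates $N$.
\end{definition}

The time $t$ may depend on $N$.
The following theorem turns all exposed subgroups into levels of one source.

\begin{theorem}\label{th:poisson}
Let $\xi$ be a rate function on a nontrivial finite group $G$.
For almost every $z\in(0,1)$ and all sufficiently large integers $l$, every subgroup exposed by $\xi$ is a level of
\[
\eps\coloneqq\omega_z+\eta\,(\xi-|\xi|\one_G),\qquad\eta\coloneqq2^{-l}.
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:poisson}]
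Fix integers $i$ and $j\ge0$, put $J=2^j$, and let $l\to\infty$.
After $j$ plus signs, the subgroup is an intersection of $J$ independent copies of $H$.
It equals $G$ with probability $z^J+O(\eta)$, and equals a given $K\in\cL^\circ$ with probability
\[
\eta Jz^{J-1}\xi(K)+O(\eta^2).
\]
Next apply $l+i$ minus signs, which gives the product $W$ of $2^i/\eta$ independent such intersections.
Let $\mathcal{E}$ be the event that none of them equals $G$.
Then $\PP(\mathcal{E})>0$ and
\begin{equation}
\PP\{g\in W\}=1-\PP(\mathcal{E})+\PP(\mathcal{E})\,\PP\{g\in W\mid\mathcal{E}\}.\label{eq:condition}
\end{equation}
Given $\mathcal{E}$, the factors are still independent and identically distributed.
The numbers of factors equal to the various $K\in\cL^\circ$ converge to independent Poisson variables with means $t_{ij}\xi(K)$, where
\[
t_{ij}\coloneqq\frac{2^{i+j}z^{J-1}}{1-z^J}.
\]
Hence $\PP\{g\in W\mid\mathcal{E}\}\to\PP\{g\in Z_{t_{ij}}\}$.
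By \eqref{eq:condition}, every set that is leading at time $t_{ij}$ is leading for $g\mapsto\PP\{g\in W\}$ when $l$ is large.
The law of $W$ charges $\{e\}$ and $G$, so Lemma~\ref{lem:cert} shows that this set generates a level of $\eps$.

The times at which a given set is leading form an open set, and $G$ has finitely many subsets.
It therefore suffices to show that the $t_{ij}$ are dense in $(0,\infty)$.
As $j\to\infty$,
\[
\log t_{ij}=i+j+2^j\log z-\log z+o(1).
\]
For almost every $z$, the number $\log z$ is normal in base two, so every tail of $(2^j\log z)_j$ is dense modulo one.
Since $i$ is an arbitrary integer, the density follows.
\end{IEEEproof}

\subsection{Theorem~\ref{th:poisson} with an Elementary Abelian Group}

Let $G=V=\F_p^d$ with $d\ge2$, written additively.
Its subgroups are its subspaces, and we call the one-dimensional ones \emph{points}.
Whether a nonzero vector lies in a subspace depends only on the point it spans, so we may work with leading sets of points.
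For a proper subspace $K$ and an integer $c\ge1$, define
\[
\beta(K)\coloneqq\sum_{0\ne H\le K}\xi(H),\qquad w_c\coloneqq\prod_{i=1}^{c-1}(1-p^i)\ne0 .
\]

\begin{lemma}\label{lem:score}
For $t>0$, the function $P\mapsto\PP\{P\le Z_t\}$ on points has the same leading sets as
\begin{equation}
\Phi_t(P)\coloneqq\sum_{K:\,P\le K<V}w_{\codim K}\,e^{t\beta(K)}.\label{eq:score}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:score}]
We first verify the M\"obius-type identity
\begin{equation}
\sum_{K:\,H\le K,\ P\not\le K}w_{\codim K}=
\begin{cases}0&\text{if }P\le H,\\1&\text{otherwise.}\end{cases}\label{eq:mobius}
\end{equation}
In the first case, the sum is empty.
In the second, put $r=\codim H$.
In terms of Gaussian binomial coefficients, the number of terms of codimension $c$ is
$\binom{r}{c}_p-\binom{r-1}{c}_p=p^{r-c}\binom{r-1}{c-1}_p$.
These terms contribute $\pi_{c-1}-\pi_c$, where $\pi_c\coloneqq\prod_{i=1}^c(1-p^{r-i})$.
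The total is $\pi_0-\pi_r=1$.

Now put $H=Z_t$ in \eqref{eq:mobius} and take expectations.
Since $\PP\{Z_t\le K\}=e^{-t|\xi|}e^{t\beta(K)}$ for $K<V$, the difference
$\PP\{P\le Z_t\}-e^{-t|\xi|}\Phi_t(P)$ does not depend on $P$.
\end{IEEEproof}

Let $\beta_0$ correspond to $\xi\equiv1$; its value at $K$ depends only on $\dim K$.
The linear map $\xi\mapsto\beta$ on $\mathbb{R}^{\cL^\circ}$ is unitriangular.
Hence \emph{every function $\beta$ on $\cL^\circ$ sufficiently close to $\beta_0$ comes from a rate function.}

\section{Multilevel Source Polarization Analysis}

\subsection{Number of Polarization Levels}\label{sect:number}

Let $T=T(p,d)$ be the number of subgroups of $V=\F_p^d$, and $\Lambda(p,d)$ the largest number of levels of an erasure law on $V$.

\begin{theorem}\label{th:main}
There are absolute constants $d_0$ and $c_0>0$ such that the following hold for every prime $p$.
\begin{itemize}
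\item[(i)] If $d\ge d_0$, then $\Lambda(p,d)=T(p,d)$.
The erasure laws having every subgroup as a level form an open set whose closure contains $\omega_z$ for every $z\in[0,1]$.
\item[(ii)] If $d\ge3$, then $\Lambda(p,d)\ge c_0\,T(p,d)$.
\item[(iii)] We have $\Lambda(p,2)=3$.
For $d=2$, a point $P$ is a level of $\eps$ if and only if $\eps(P)>\eps(P')$ for all other points $P'$.
\end{itemize}
\end{theorem}

We prepare for the proof with four lemmas.
Let $T_j$ be the number of $j$-dimensional subspaces of $V$, and put
\[
k\coloneqq\lfloor d/2\rfloor,\quad q\coloneqq p^d,\quad v\coloneqq T_1,\quad R\coloneqq\Big\lceil\frac{T}{360\,v}\Big\rceil .
\]
We use the standard bounds
\begin{equation}
p^{j(d-j)}\le T_j\le4p^{j(d-j)},\qquad T\le12\,T_k,\label{eq:gauss}
\end{equation}
the last of which follows from $\sum_jp^{j(d-j)}\le3p^{k(d-k)}$.
In Lemmas~\ref{lem:char}--\ref{lem:frames}, assume that
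\begin{equation}
d\ge4\qquad\text{and}\qquad q\ge10^4.\label{eq:range}
\end{equation}

Identify $V$ with $\F_q$.
The points then form the Singer group $\Gamma\coloneqq\F_q^\times/\F_p^\times$ \cite{singer38}, which has order $v$ and acts on subspaces by multiplication.
For a character $\chi$ of $\Gamma$ and a subspace $K$, write $\chi[K]\coloneqq\sum_{P\le K}\chi(P)$.
Note that $\chi[\gamma K]=\chi(\gamma)\chi[K]$ for $\gamma\in\Gamma$.

\begin{lemma}\label{lem:char}
For every character $\chi$ of $\Gamma$, at least $T_k/30$ subspaces $K$ of dimension $k$ satisfy $\chi[K]\ne0$.
These subspaces fill at least $R$ orbits of $\Gamma$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:char}]
See Appendix~\ref{app:char}.
\end{IEEEproof}

This allows the functions $\Phi_t(P)$ to imitate arbitrary polynomials in $t$ of degree less than $R$, one for each point.

\begin{lemma}\label{lem:poly}
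For each point $P$, let $F_P$ be a real polynomial of degree less than $R$.
There is a rate function that exposes the span of every set that is leading for $P\mapsto F_P(t)$ at some $t>0$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poly}]
In this proof, $K$ ranges over the $k$-dimensional subspaces.
Choose a real function $\lambda(K)$ that is constant on each $\Gamma$-orbit and takes distinct values on distinct orbits.
For a real function $y(K)$, define
\[
(M_iy)(P)\coloneqq\sum_{K\ge P}\lambda(K)^i\,y(K).
\]

We claim that $y\mapsto(M_0y,\dots,M_{R-1}y)$ maps onto $(\mathbb{R}^\Gamma)^R$.
Suppose that $(g_0,\dots,g_{R-1})$ is orthogonal to its image.
Then $\sum_i\lambda(K)^i\sum_{P\le K}g_i(P)=0$ for every $K$.
Expanding $g_i=\sum_\chi c_{i,\chi}\chi$ and replacing $K$ by $\gamma K$, we get
\[
\sum_\chi\chi(\gamma)\,\chi[K]\sum_{i<R}c_{i,\chi}\lambda(K)^i=0\qquad\text{for all }\gamma\in\Gamma .
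\]
Characters are linearly independent, so $\sum_{i<R}c_{i,\chi}x^i$ vanishes at $x=\lambda(K)$ whenever $\chi[K]\ne0$.
By Lemma~\ref{lem:char}, this polynomial has at least $R$ roots.
Hence all $c_{i,\chi}$ vanish, which proves the claim.

Write $F_P(t)=\sum_{j<R}b_j(P)t^j/j!$.
By the claim, there are $y_0,\dots,y_{R-1}$ such that, for $i,j<R$, the function $w_{d-k}M_iy_j$ equals $b_j$ if $i=j$ and zero otherwise.
For $\sigma>0$, put $y\coloneqq\sum_{j<R}\sigma^{-j}y_j$.
For fixed $t$ and $\sigma\to0$,
\begin{align*}
\Psi_t(P)&\coloneqq w_{d-k}\sum_{K\ge P}y(K)\,e^{\sigma t\lambda(K)}\\
&\overset{\text{(a)}}{=}\sum_{j<R}\sum_{i\ge0}\sigma^{i-j}\frac{t^i}{i!}\,w_{d-k}(M_iy_j)(P)\\
&\overset{\text{(b)}}{=}F_P(t)+O(\sigma),
\end{align*}
where (a) expands the exponential, and (b) holds because the terms with $i<R$ sum to $F_P(t)$, while all other terms have $i>j$.

Choose one time $t$ for each of the finitely many leading sets in the statement.
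Fix $\sigma$ so small that each of these sets is leading for $\Psi_t$ at its time, and that $\beta_0+\sigma\lambda$ comes from a rate function.
Here $\lambda$ and $y$ are extended by zero to the other dimensions.
Consider
\[
\beta\coloneqq\beta_0+\sigma\lambda+\kappa y .
\]
At $\kappa=0$, this function is $\Gamma$-invariant, so $\Phi_t(P)$ equals a number $\phi_t$ independent of $P$.
With $b$ the value of $\beta_0$ in dimension $k$, Equation~\eqref{eq:score} gives
\[
\Phi_t(P)=\phi_t+\kappa\,te^{tb}\,\Psi_t(P)+O(\kappa^2).
\]
For small $\kappa>0$, the function $\beta$ still comes from a rate function, and each chosen set is leading for $\Phi_t$ at its time.
Lemma~\ref{lem:score} completes the proof.
\end{IEEEproof}

We next build the polynomials from small planar pieces.

\begin{definition}
A \emph{frame} consists of $d$ linearly independent points of $V$, each point $P$ being labelled by a real affine function $\ell_P(u)=y_P+x_Pu$.
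It \emph{cuts out} a subspace $N$ if, for some $u\in\mathbb{R}$, a leading set of $P\mapsto\ell_P(u)$ on these $d$ points spans $N$.
A finite list of frames is \emph{light} if every point of $V$ belongs to fewer than $R/2$ of them.
\end{definition}

\begin{lemma}\label{lem:frames}
For every light list, some rate function exposes all subspaces cut out by its frames.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:frames}]
Number the frames $1,\dots,m$.
Let $I(P)$ be the set of indices of the frames containing $P$, and let $y_{P,j}+x_{P,j}u$ be the label of $P$ in frame $j$.
By Hermite interpolation, there are polynomials $A_P$ and $B_P$ of degree at most $2|I(P)|$ with
\[
A_P(j)=0,\quad A_P'(j)=x_{P,j},\quad B_P(j)=y_{P,j}
\]
for all $j\in I(P)$.
Put $\Pi_P(t)\coloneqq\prod_{j\in I(P)}(t-j)^2$.
Choose $C$ so large that $A_P(j)<C\,\Pi_P(j)$ for all $P$ and all $j\in\{1,\dots,m\}\setminus I(P)$.
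For $\tau>0$, the polynomial
\[
F_P\coloneqq A_P-C\,\Pi_P+\tau B_P
\]
has degree at most $2|I(P)|<R$.
For fixed $j$ and $u$,
\[
\lim_{\tau\downarrow0}\frac{F_P(j+\tau u)}{\tau}=
\begin{cases}y_{P,j}+x_{P,j}u&\text{if }j\in I(P),\\-\infty&\text{otherwise.}\end{cases}
\]
Thus, for small $\tau$, a set that is leading in frame $j$ at $u$ is leading for $P\mapsto F_P(j+\tau u)$ on all points, and $j+\tau u>0$.
Only finitely many pairs $(j,u)$ are needed, so one $\tau$ serves for all of them.
Now apply Lemma~\ref{lem:poly}.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
The following statements hold.
\begin{itemize}
\item[(i)] There is an absolute $d_0\ge14$ such that, for $d\ge d_0$ and every $p$, some light list cuts out all subspaces of $V$.
\item[(ii)] For each $d\ge4$ and all sufficiently large $p$, some light list cuts out at least $T/(2880\,d)$ subspaces.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover}]
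See Appendix~\ref{app:cover}, where \eqref{eq:toth} is used.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We treat the ranks separately.

\subsubsection{The Case $d\ge d_0$}
Condition \eqref{eq:range} holds because $d_0\ge14$.
By Lemmas~\ref{lem:frames} and~\ref{lem:cover}, some rate function exposes every subspace.
Theorem~\ref{th:poisson} then gives laws with $T$ levels converging to $\omega_z$, for almost every $z$.
Openness follows from Lemma~\ref{lem:cert}.
This proves (i).

\subsubsection{The Case $4\le d<d_0$}
The same argument gives $\Lambda(p,d)\ge T/(2880\,d_0)$ for all but finitely many pairs $(p,d)$ in this range.
Since $\Lambda\ge1$, decreasing $c_0$ covers the exceptions.

\subsubsection{The Case $d=3$}
Here $\beta_0$ equals $1$ on points and $p+2$ on two-dimensional subspaces.
For $\beta=\beta_0+\kappa y$, Equation~\eqref{eq:score} becomes
\[
\Phi_t(P)=\phi_t+\kappa\,te^{(p+2)t}\,\Psi(P)+O(\kappa^2),
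\]
where $\phi_t$ does not depend on $P$ and, with $x\coloneqq e^{-(p+1)t}$,
\[
\Psi(P)=(1-p)\,x\,y(P)+\sum_{K>P,\ \dim K=2}y(K).
\]
The incidence matrix $A$ of the projective plane is invertible, since $AA^{\mathsf T}$ is $pI$ plus the all-ones matrix.
Given distinct numbers $x_P\in(0,1)$, we can therefore choose $y$ so that
\[
\Psi(P)=2xx_P-x_P^2=x^2-(x-x_P)^2 .
\]
At the time when $x=x_P$, the set $\{P\}$ is leading.
For small $\kappa>0$, all points are thus exposed, as are $0$ and $V$.
Theorem~\ref{th:poisson} gives $\Lambda(p,3)\ge v+2>T/2$, which completes (ii).

\subsubsection{The Case $d=2$}
For a point $P$,
\begin{align*}
\eps^-(P)&=\eps(P)\,\big(\eps(P)+2\eps(0)\big),\\
\eps^+(P)&=\eps(P)\,\big(\eps(P)+2\eps(V)\big).
\end{align*}
If $\eps(P)\le\eps(P')$ for another point $P'$, this inequality persists.
Then $\eps^s(P)\le1/2$ for all $s$, so $P$ is not a level.
For $p=2$, this direction is due to Nasser and Telatar \cite{nasser11,nt16}.
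Conversely, we have $a(g)=\eps(V)+\eps(\langle g\rangle)$ for $g\ne0$, so a strictly most probable point is a level by Lemma~\ref{lem:cert}(iii).
If $\eps$ has full support, then $0$ and $V$ are levels as well.
This proves (iii).
\end{IEEEproof}

\begin{remark}\label{rem:mass}
For fixed $d\ge3$ and large $p$, most of these levels necessarily have small mass.
Take logarithms to base $p$, which leaves \eqref{eq:capture} valid on $\F_p^d$.
The martingale $h(\eps_n)$ then lies in $[0,d]$, so \eqref{eq:increment} gives $\sum_i\E[\Delta(\eps_i)^2]\le d^2$.
Given $\delta>0$, some $i\le d^2/\delta^2$ thus has $\E[\Delta(\eps_i)]\le\delta$.
For each word $s$ of length $i$, choose $N_s$ with $D_{N_s}(\eps^s)\le\Delta(\eps^s)$.
By \eqref{eq:capture}, these at most $2^{d^2/\delta^2}$ subgroups carry mass at least $1-\delta$.
\end{remark}

\subsection{Mass Carried by a Chain}\label{sect:chain}

In view of Remark~\ref{rem:mass}, one might hope that a single chain always carries most of the asymptotic distribution.
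A different construction rules this out.

\begin{theorem}\label{th:chain}
For every prime $p$ and $\delta>0$, there are $d$ and an erasure law $\eps$ on $\F_p^d$ such that $\mu_\eps(\mathcal{C})<\delta$ for every chain $\mathcal{C}$ of subgroups.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:chain}]
For $0<z<1$ and $x=z(1-z)$,
\begin{align}
f_{+--}(z)-f_{-++}(z)&=1-(1-z^2)^4-(2z-z^2)^4\notag\\
&=4x^2+8x^3-2x^4>0.\label{eq:bec}
\end{align}
This comparison is known from the ordering of synthetic BECs (cf.\ \cite{ws19}).
We shall see that random subspaces of large dimension order the two words in the opposite way.

Divide the first $3b$ signs of an infinite sequence into $b$ triples, and call a triple \emph{free} if it is $-{+}+$ or $+{-}-$.
The \emph{class} of the sequence consists of all sequences obtained by resetting each free triple to either of these values.
Write $s'\prec s''$ if $s'$ arises from $s''$ by changing one or more triples from $+{-}-$ to $-{+}+$.
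A class is then a Boolean cube, and a uniform sequence is uniform within its class.
The dimension $m$ of the cube is binomial with parameters $b$ and $1/4$.
Fix $b$ with $\E[(m+1)^{-1/2}]<\delta/2$.

Consider the following countable collection of laws: (A) the laws $\omega_z$ on $\F_p$ with $z$ rational; and (B) the uniform laws on the $j$-dimensional subspaces of $\F_p^D$, for all $j\le D$.
Fix prefixes $w'\prec w''$ of length $3b$, and let $s'=w'\bar s$ and $s''=w''\bar s$ have a common uniform tail $\bar s$.

\subsubsection{Laws of Type (A)}
Along $\bar s$, the BEC recursion started at a rational $z$ tends a.s.\ to $0$ or $1$.
The limit is nondecreasing in $z$ and has mean $z$, so it jumps at a threshold $\Theta$ that lies in $(0,1)$ a.s.
The maps $f_{w'}$ and $f_{w''}$ are increasing homeomorphisms of $(0,1)$, and $f_{w'}<f_{w''}$ by \eqref{eq:bec}.
Hence some rational $z$ satisfies $f_{w'}(z)<\Theta<f_{w''}(z)$.
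For this law, $H_\infty(s'')\not\le H_\infty(s')$.

\subsubsection{Laws of Type (B)}
Independent uniform subspaces $H,H'\le\F_p^D$ of dimensions $i$ and $j$ satisfy $\E|H\cap H'|\le1+p^{i+j-D}$.
By Markov's inequality, $\dim(H\cap H')=\max\{0,i+j-D\}+o(D)$ in probability, uniformly in $i$ and $j$.
The transforms preserve $GL_D(\F_p)$-invariance.
So, as $D\to\infty$, the minus and plus signs act on the limiting relative dimension by
\[
\tau\mapsto\min\{2\tau,1\}\quad\text{and}\quad\tau\mapsto\max\{2\tau-1,0\},
\]
respectively.
Both maps are onto $[0,1]$ and fix its endpoints.
Choose $\tau$ that the longest common prefix of $w'$ and $w''$ sends to $1/2$, and start from dimension $\lfloor\tau D\rfloor$.
The next sign is $-$ in $w'$ and $+$ in $w''$, so the relative dimension tends to $1$ after $w'$ and to $0$ after $w''$.
The mean dimension is a bounded martingale.
Hence
\[
\dim H_\infty(s')>D/2>\dim H_\infty(s'')
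\]
with probability tending to one.
Therefore, a.s., some law of type (B) has $H_\infty(s')\not\le H_\infty(s'')$.

\subsubsection{Direct Sum}
There are finitely many pairs $w'\prec w''$.
We can thus select finitely many of the laws so that, for a set of classes of probability at least $1-\delta/2$, the selected laws witness both non-inclusions for every pair $s'\prec s''$ in the class.
Let $\eps$ be the law of the direct sum of independent subspaces with the selected laws.
Sums and intersections act componentwise, so its $H_\infty$ is the direct sum of the individual limits.
On each of these classes, $s'\prec s''$ implies that $H_\infty(s')$ and $H_\infty(s'')$ are incomparable.
For a chain $\mathcal{C}$, the sequences in the class with $H_\infty\in\mathcal{C}$ therefore form an antichain.
By Sperner's theorem, their proportion is at most $2^{-m}\binom{m}{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$.
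Averaging over the classes gives $\mu_\eps(\mathcal{C})<\delta$.
\end{IEEEproof}

\subsection{Countably Infinite Polarization Levels}\label{sect:infinite}

On infinite groups, one feature of the Pr\"ufer example in \cite{sif19} does persist: infinitely many levels always include an infinite ascending chain.

\begin{theorem}\label{th:infinite}
The following hold for stationary erasure sources of finite conditional entropy.
\begin{itemize}
\item[(i)] On any countable group, each level is contained in all but finitely many levels.
\item[(ii)] Let $0=V_0<V_1<\cdots$ be finite subspaces of a countable $\F_p$-vector space, with $\dim(V_i/V_{i-1})\ge d_0$ for all $i\ge1$.
There is an erasure law whose levels are exactly the subspaces $N$ with $V_{i-1}\le N\le V_i$ for some $i$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:infinite}]
We use a comparison similar to those used for the alignment of polarized sets \cite{rsh14}.
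For $A,K\in\cL(G)$, put $x=\PP\{A\le H\}$ and $y=\PP\{H\not\le K\}$.
Their values after one transform satisfy
\begin{equation}
x^\pm\ge f_\pm(x),\qquad y^\pm\le f_\pm(y).\label{eq:compare}
\end{equation}

For (i), let $N$ be a level.
Since $\eps^s(N)>0$ for some $s$, we have $N\le A_1\cdots A_r$ for some $A_1,\dots,A_r$ in the support of $\eps$.
Let $K$ be a product of finitely many members of the support such that $\PP\{H\not\le K\}\le\min_i\eps(A_i)$.
For $A=A_i$, the inequality $x\ge y$ holds initially and persists by \eqref{eq:compare}.
If $N'\not\le K$ is a level, choose $s$ with $\eps^s(N')>1/2$.
For $\eps^s$, we get $x\ge y>1/2$, which forces $A_i\le N'$.
Thus $N\le N'$ for every level $N'$ other than the finitely many subgroups of $K$.

For (ii), choose $z_i\in(0,1/2)$ with $z_{i+1}\le z_i/4$ and $\sum_iz_i\dim V_i<\infty$.
By Theorem~\ref{th:main}, there is a law $\rho_i$ on $V_i/V_{i-1}$ that has every subspace as a level and is within total variation distance $z_i/2$ of $\omega_{z_i}$.
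Regard $\rho_i$ as a law on the interval $[V_{i-1},V_i]$.
Define $\eps(0)\coloneqq\rho_1(0)$ and, for $i\ge1$,
\begin{align*}
\eps(N)&\coloneqq\rho_i(N)\qquad\text{if }V_{i-1}<N<V_i,\\
\eps(V_i)&\coloneqq\rho_i(V_i)+\rho_{i+1}(V_i)-1\ge\frac{z_i-3z_{i+1}}{2}>0 .
\end{align*}
The total mass of the subspaces of $V_i$ telescopes to $\rho_{i+1}(V_i)\ge1-3z_{i+1}/2$.
Hence $\eps$ is a probability law with $h(\eps)<\infty$.

The union of the intervals is a sublattice, so it contains all levels.
On this sublattice, $H\mapsto(H+V_{i-1})\cap V_i$ preserves sums and intersections, and it maps $\eps$ to $\rho_i$.
It therefore maps $\mu_\eps$ to $\mu_{\rho_i}$.
Each $N$ with $V_{i-1}<N<V_i$ is its own only preimage, so it is a level.
Finally, take $A=K=V_i$ with $i\ge0$.
By \eqref{eq:compare}, the difference $x-y$ is a bounded submartingale.
On our sublattice, it equals $\eps_n(V_i)$, and so $\mu_\eps(V_i)\ge\eps(V_i)>0$.
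\end{IEEEproof}

\section{Concluding Remarks}

For stationary erasure distributions, the chain structure found on locally cyclic groups survives on $\F_p^2$ and fails from rank three onward.
In large rank, the entire list of limits allowed by the multilevel polarization theorem is attained by one source.

\subsection{Simple Instances of Theorem~\ref{th:main}}

An erasure law on $\F_p^d$ defines a $d$-user MAC that outputs the coset $x+H$ on input $x$, where $H$ is independent of $x$.

\subsubsection{Two Binary Users}
Nasser \cite[Proposition~8]{nasser11} (see also \cite{nt16}) showed that polarization collapses the dominant face of the rate region to a point whenever the diagonal of $\F_2^2$ is no more probable than one of the two axes.
The collapse occurs exactly when the diagonal is not a level.
By Theorem~\ref{th:main}(iii), his condition is also necessary.

\subsubsection{Many Binary Users}
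Abbe--Telatar \cite{at12} identified the extremal channels of binary MAC polarization with binary matroids, that is, with subspaces of $\F_2^d$.
By Theorem~\ref{th:main}(i), for $d\ge d_0$, a single $d$-user MAC produces every one of them with positive limiting frequency.
By openness, its transition probabilities can be taken rational.

\subsection{Future Works}

We have not computed $d_0$, and for $3\le d<d_0$ we have determined $\Lambda(p,d)$ only up to a constant factor.
We do not know whether all subgroups of $\F_p^3$ can be levels at once.
It is also open whether one law can satisfy the conclusions of Theorem~\ref{th:main}(i) and Theorem~\ref{th:chain} together.

\appendices

\section{Proof of Lemma~\ref{lem:char}}\label{app:char}

The second assertion follows from the first and \eqref{eq:gauss}, because an orbit has at most $v$ members.
The first is clear for trivial $\chi$.
Regard a nontrivial $\chi$ as a multiplicative character of $\F_q$ of order $m>1$ that is trivial on $\F_p^\times$, and set $\chi(0)=0$.

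We use two classical facts \cite[Theorems~5.11 and~5.41]{ln97}.
First, the Gauss sum $\sum_x\chi(x)\psi(x)$ has modulus $\sqrt q$ for every nontrivial additive character $\psi$, and it vanishes for the trivial one.
Second, Weil's bound states that $|\sum_x\chi(f(x))|\le(r-1)\sqrt q$ if $f\in\F_q[x]$ has $r$ distinct roots in its splitting field and is not a constant multiple of an $m$-th power.

Let $A:\F_p^k\to\F_q$ be a uniformly random $\F_p$-linear map.
Let $U$ contain one nonzero vector from each point of $\F_p^k$, and put
\[
\nu\coloneqq|U|=\frac{p^k-1}{p-1},\qquad S\coloneqq\sum_{u\in U}\chi(Au).
\]
Images of linearly independent vectors are independent and uniform, so $\E|S|^2=\nu(1-1/q)$.
The moment $\E|S|^4$ is the sum over $U^4$ of the terms
\[
\E\big[\chi(Au_1)\,\chi(Au_2)\,\overline{\chi}(Au_3)\,\overline{\chi}(Au_4)\big].
\]
A term vanishes if some $u_i$ lies outside the span of the other three.
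The remaining terms are of three kinds.

\subsubsection{No Vector Occurs Exactly Once}
There are at most $3\nu^2$ such terms, each of modulus at most one.

\subsubsection{The Span Has Dimension Two and Some $u_i$ Occurs Exactly Once}
The number of such terms is at most
\[
\frac{\nu(\nu-1)}{p(p+1)}\,(p+1)^4\le4p^2\nu^2 .
\]
Extend $u_i$ to a basis $(u_i,u')$ of the span, and put $x=Au_i$ and $y=Au'$.
For $j\ne i$, we have $Au_j=\alpha_jx+\gamma_jy$ with $\gamma_j\ne0$.
Fix $y\ne0$, and use $\overline\chi(\cdot)=\chi((\cdot)^{m-1})$ to write the product as $\chi(f(x))$.
The polynomial $f$ has at most four distinct roots, and its root $0$ has multiplicity $1$ or $m-1$.
Weil's bound therefore applies.
Allowing for $y=0$, the term has modulus at most $3/\sqrt q+1/q\le4/\sqrt q$.
Since $d\ge4$, these terms contribute at most $16p^2\nu^2/\sqrt q\le16\nu^2$.

\subsubsection{The Span Has Dimension Three}
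The linear relation among the $u_i$ has four nonzero coefficients, so there are at most $\nu^3(p-1)^2$ such terms.
Since $\chi$ is trivial on $\F_p^\times$, we may rescale the vectors so that $u_1+u_2=u_3+u_4$.
By Fourier expansion, the term equals
\[
\sum_\psi\Big|\frac1q\sum_x\chi(x)\psi(x)\Big|^4=\frac{q-1}{q^2}.
\]
These terms contribute at most $\nu^2p^{k+1-d}\le\nu^2$.

Altogether, $\E|S|^4\le20\nu^2$, and the Cauchy--Schwarz inequality gives
\[
\PP\{S\ne0\}\ge\frac{(\E|S|^2)^2}{\E|S|^4}\ge\frac{(1-1/q)^2}{20}.
\]
The map $A$ fails to be injective with probability at most $\nu/q\le q^{-1/2}\le1/100$.
Given injectivity, its image $K$ is a uniform $k$-dimensional subspace, and $S=\chi[K]$.
Hence the proportion of such $K$ with $\chi[K]\ne0$ is at least $(1-10^{-4})^2/20-1/100>1/30$.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Both lists are random.
A \emph{spare frame} for a subspace $N$ is obtained by choosing uniformly an ordered tuple of $d$ independent points whose first $\dim N$ members span $N$, and labelling the $i$-th point by the constant $-i$.
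It cuts out $N$.
Let $L(P)$ be the number of frames in the list that contain $P$.
The list is light if $L(P)<T/(720v)$ for all $P$.
The distributions of our lists are invariant under $GL(V)$, so
\begin{equation}
\E[L(P)]=\frac dv\,\E[\text{number of frames}].\label{eq:load}
\end{equation}
The concentration inequalities used below can be found in \cite{blm13}.

\subsection{Proof of Part (i)}

We use a random covering followed by an alteration.
All estimates are for $d\to\infty$ and are uniform in $p$.

For each integer $j\in[d/4,3d/4]$, there are planar points $(x_1,y_1),\dots,(x_d,y_d)$ having at least $d(\ln d)^2$ distinct $j$-sets that lie above a nonvertical separating line.
This follows from \eqref{eq:toth}: take complements if $j>d/2$, perturb any vertical separating lines, and reflect the configuration if most $j$-sets lie below their lines.
Each of these $j$-sets is leading for $i\mapsto y_i+x_iu$ at some $u$.

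Attach the labels $y_i+x_iu$ to a uniformly random ordered tuple of $d$ independent points of $V$.
Different subsets of the tuple span different subspaces, and the span of each $j$-subset is uniformly distributed.
So this frame cuts out a given $j$-dimensional subspace with probability at least $d(\ln d)^2/T_j$.

In the first round, take $\lceil2T_j/(d\ln d)\rceil$ independent such frames for each $j\in[d/4,3d/4]$.
A given subspace with dimension in this range is missed with probability at most $e^{-2\ln d}=d^{-2}$.
Independently, draw one spare frame for every subspace, and add it to the list if that subspace was missed in the first round.
The resulting list cuts out all subspaces.

By \eqref{eq:gauss}, we have $T\ge p^{(d^2-1)/4}$, and $T_j\le4p^{3d^2/16}$ for $j\notin[d/4,3d/4]$.
The expected number of frames is thus at most
\[
\frac{2T}{d\ln d}+\frac{T}{d^2}+(d+1)\big(1+4p^{3d^2/16}\big)=o\Big(\frac Td\Big).
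\]
By \eqref{eq:load}, we get $\E[L(P)]\le T/(1440v)$ for large $d$.

The variable $L(P)$ is a function of at most $2T$ independent frames.
A frame cuts out at most $2^d$ subspaces, so resampling one frame changes $L(P)$ by at most $2^d+1\le2^{d+1}$.
The Efron--Stein inequality gives $\operatorname{Var}L(P)\le4^{d+1}T$.
By Chebyshev's inequality and a union bound over the $v\le p^d$ points, the list fails to be light with probability at most
\[
v\cdot4^{d+1}T\Big(\frac{1440\,v}{T}\Big)^2\le1440^2\,p^{5d+2-(d^2-1)/4}.
\]
This is less than one for all $p$ once $d$ is large.

\subsection{Proof of Part (ii)}

Fix $d\ge4$, and let $p\to\infty$.
Select each subspace independently with probability $1/(1440d)$, and take an independent spare frame for each selected subspace.
With probability tending to one, at least $T/(2880d)$ subspaces are selected.
By \eqref{eq:load}, the variable $L(P)$ is a sum of independent indicators with mean $T/(1440v)$.
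By Chernoff's bound, the list fails to be light with probability at most $v\exp(-T/(4320v))$.
Since $k(d-k)\ge d$ and $v\le2p^{d-1}$, we have $T/v\ge p/2$, so this probability tends to zero.
\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{arikan09} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.
\bibitem{arikan10} E.~Ar{\i}kan, ``Source polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010, arXiv:1001.3087.
\bibitem{sta09} E.~\c{S}a\c{s}o\u{g}lu, E.~Telatar, and E.~Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2009, pp.~144--148.
\bibitem{pb13} W.~Park and A.~Barg, ``Polar codes for $q$-ary channels, $q=2^r$,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, pp.~955--969, 2013.
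\bibitem{sp13} A.~G. Sahebi and S.~S. Pradhan, ``Multilevel channel polarization for arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~7839--7857, 2013.
\bibitem{nt16} R.~Nasser and E.~Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~2917--2936, 2016.
\bibitem{nasser18} R.~Nasser, ``On the polarization levels of automorphic-symmetric channels,'' arXiv:1811.05203, 2018.
\bibitem{sif18} Y.~Sakai, K.~Iwata, and H.~Fujisaki, ``Modular arithmetic erasure channels and their multilevel channel polarization,'' arXiv:1804.09016, 2018.
\bibitem{sif19} Y.~Sakai, K.~Iwata, and H.~Fujisaki, ``Countably infinite multilevel source polarization for non-stationary erasure distributions,'' arXiv:1904.11721, 2019.
\bibitem{nasser11} R.~Nasser, ``Polar codes for the $m$-user multiple access channels,'' arXiv:1112.1770, 2011.
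\bibitem{elss73} P.~Erd\H{o}s, L.~Lov\'asz, A.~Simmons, and E.~G. Straus, ``Dissection graphs of planar point sets,'' in \emph{A Survey of Combinatorial Theory}. North-Holland, 1973, pp.~139--149.
\bibitem{toth01} G.~T\'oth, ``Point sets with many $k$-sets,'' \emph{Discrete Comput. Geom.}, vol.~26, no.~2, pp.~187--194, 2001.
\bibitem{valiant84} L.~G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, no.~3, pp.~363--366, 1984.
\bibitem{singer38} J.~Singer, ``A theorem in finite projective geometry and some applications to number theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~43, no.~3, pp.~377--385, 1938.
\bibitem{ws19} W.~Wu and P.~H. Siegel, ``Generalized partial orders for polar code bit-channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\bibitem{rsh14} J.~M. Renes, D.~Sutter, and S.~H. Hassani, ``Alignment of polarized sets,'' arXiv:1411.7925, 2014.
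\bibitem{at12} E.~Abbe and E.~Telatar, ``Polar codes for the $m$-user multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~8, pp.~5437--5448, 2012.
\bibitem{ln97} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd~ed. Cambridge Univ. Press, 1997.
\bibitem{blm13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\end{thebibliography}

\end{document}
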